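\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Cla}{Claim}
\newtheorem{Def}{Definition}
\newtheorem{Exa}{Example}
\newtheorem*{Rem}{Remark}
\newcommand{\eM}{$\epsilon$-machine}
\newcommand{\eMs}{$\epsilon$-machines}
\newcommand{\EMs}{$\epsilon$-Machines}
\newcommand{\XX}{\mathcal X}
\newcommand{\CS}{\mathcal S}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ov}{\operatorname{ov}}

\title{Equivalence of History and Generator \EMs\\ with Infinitely Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A history \eM\ is built from the predictions of a stationary process. A generator \eM\ is a unifilar hidden Markov model whose states have different futures. The two notions are known to agree for finitely many states, and for countably many states of finite entropy. We prove that they agree for all positive recurrent countable-state machines, over any standard Borel alphabet. They also agree for null recurrent machines under a logarithmic condition on return times, and a counterexample shows that the logarithm is optimal. The main tool is a synchronization bound of order $(\log T)/T$ that is independent of the number of states and sharp already for finite machines. For ergodic machines on arbitrary standard Borel state spaces we give a necessary and sufficient condition for equivalence.
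\end{abstract}

\section{Introduction}

Identify two infinite pasts of a stationary process when they give the same conditional law to the future. The resulting classes are the states of the \emph{history \eM} \cite{CY,SC}. One can instead begin with a hidden Markov model in which the state and the emitted symbol fix the next state, and in which different states have different future laws. This is a \emph{generator \eM}.

Travers and Crutchfield \cite{TC} proved that every irreducible finite-state generator is isomorphic to the history machine of its output, and conversely. Their proof uses exponentially fast synchronization of an observer to the hidden state, which can fail with infinitely many states. They point out that L\"ohr's work \cite{LohrE,LohrT} covers countably many states when the stationary distribution has finite entropy, and they leave the general countable case open.

We settle that case and determine how much further the equivalence extends.
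\begin{enumerate}
\item It holds for every positive recurrent countable-state generator. It also holds for null recurrent generators, whose stationary output measure is infinite, provided that the return time $\tau$ to a state satisfies
\[
\liminf_{T\to\infty}\frac{\log T}{T}\,\Ex\min(\tau,T)=0 .
\]
This becomes false if $\log T$ is replaced by any function of smaller order (Theorem \ref{thm:countable}).
\item Suppose the next-symbol laws of two states are at total variation distance $\eta$. After $T$ symbols, the probability of confusing the two states is at most $(1+\log u)/u$, where $u=\eta^2T\ge1$, whatever the rest of the machine is. Finite binary machines attain this up to an absolute constant (Theorem \ref{thm:sync}).
\item With uncountably many states the equivalence can fail. For an ergodic generator over a finite alphabet, it holds exactly when the $n$-symbol futures of the states have nonvanishing overlap with measures of subexponential total mass. A conditional version of this criterion applies to all alphabets (Theorem \ref{thm:general}).
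\end{enumerate}

\section{Related Work}

\subsection{Prediction Processes and Partially Deterministic Models}

In its measure-valued form, the history machine is Knight's prediction process \cite{Knight}. L\"ohr \cite{LohrT} developed the connection with \eMs. That history machines are generators belongs to this theory, and Theorem \ref{thm:converse} is included only for completeness.

In the other direction, the closest result is L\"ohr's theorem on partially deterministic, that is unifilar, models with finite state entropy \cite{LohrE,LohrT}. The idea of using a supermartingale for this problem is his. We start ours at a stopping time, or condition on its initial value, so that it need not be integrable. Countable-state generators of infinite entropy do occur \cite{TCinf}. Recent work on identifiability \cite{Wie} uses the finite-state equivalence.

\subsection{Synchronization and Prediction from Finite Windows}

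For a fixed finite generator, synchronization is exponentially fast \cite{TCa,TCb}, at machine-dependent rates studied by Berlinkov \cite{Ber}. Sharan, Kakade, Liang and Valiant \cite{SKLV} show that a window of length $T$ predicts any $N$-state hidden Markov model with average relative entropy at most $(\log N)/T$. Our upper bound uses the same classical telescoping of information, localized to two states so that $N$ disappears.

Chigansky and van Handel \cite{CvH} characterize unique ergodicity of the filter for positive recurrent countable-state models. Their criterion is a contraction condition on the filter, which is not assumed here. The change of measure in Theorem \ref{thm:general} follows Barron's comparison of code lengths \cite{Barron}.

\subsection{Hidden Trails of Biased Coins}

Harris and Keane \cite{HK} asked when a coin that is biased only at hidden renewal times can be told from a fair coin. Berger and Peres \cite{BP} studied the corresponding question for random walk trails. Both of our constructions use such a coin, together with the second moment method from that literature and from directed polymers \cite{Bolt}. What we add is a shift register that keeps the trail hidden even though the machine is unifilar.

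\section{Definitions}

\subsection{Processes}

The alphabet $\XX$ is a standard Borel space, and logarithms are natural. We write $X_{<t}=\ldots X_{t-2}X_{t-1}$ and $X_{a:b}=X_a\ldots X_{b-1}$.

\begin{Def}
A \emph{process} is a nonzero shift-invariant measure $\PP$ on $\XX^{\mathbb Z}$. It is \emph{admissible} if its restriction to $\sigma(X_{<0})$ is $\sigma$-finite.
\end{Def}

Admissibility allows conditioning on the past, and every probability measure has it. Infinite measures are needed only for null recurrent machines.

The \emph{overlap} of two finite measures is
\[
\ov(\alpha,\beta)=\inf_D\{\alpha(D)+\beta(D^c)\},
\]
which is the integral of the smaller density. It vanishes exactly when the measures are singular. For probability measures, $d=1-\ov$ is the total variation distance.

\subsection{Generator \EMs}

A \emph{unifilar machine} $M=(\CS,p,\delta,\pi)$ consists of a standard Borel state space $\CS$, a probability kernel $p$ from $\CS$ to $\XX$, a measurable map $\delta:\CS\times\XX\to\CS$, and a nonzero $\sigma$-finite measure $\pi$ on $\CS$. We require that $\delta$ carry $\pi(ds)p(s,dx)$ to $\pi$.

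In state $S_t$ the machine emits $X_t$ with law $p(S_t)$ and moves to $S_{t+1}=\delta(S_t,X_t)$. Let $\mu$ be the stationary measure of $(S_t,X_t)_{t\in\mathbb Z}$ with state marginal $\pi$. Its projection $\PP$ to the symbols is the \emph{output}. Let $P_s$ and $P_s^n$ be the laws of $X_{0:\infty}$ and $X_{0:n}$ when the machine starts at $s$.

Two machines are \emph{isomorphic} if there is a bimeasurable bijection between full-measure sets of states that preserves $\pi$ and $p$, and commutes with $\delta$ for $\pi(ds)p(s,dx)$-almost every $(s,x)$. Such a bijection also preserves $\mu$.

\begin{Def}
A \emph{generator \eM} is a unifilar machine for which $s\mapsto P_s$ is injective on a set of full measure.
\end{Def}

A machine is \emph{countable-state} if $\CS$ is finite or countable and every $\pi_s$ is positive. In that case $Q_s$ and $Q_s^T$ denote the laws of $X_{<0}$ and $X_{-T:0}$ given $S_0=s$. We call the machine \emph{recurrent} if its state chain is irreducible and recurrent. Then $\pi$ is unique up to scale, and in the positive recurrent case we take it to be a probability.

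\subsection{History \EMs}

For an admissible process, let $Z_t$ be the conditional law of $X_{t:\infty}$ given $X_{<t}$. It lies in the standard Borel space $\CS_h$ of probability measures on $\XX^{\mathbb N}$. For $z\in\CS_h$, let $p_h(z)$ be its first marginal. Let $\delta_h(z,x)$ be a jointly measurable version of the conditional law, under $z$, of $X_{1:\infty}$ given $X_0=x$. Let $\pi_h$ be the image of $\PP$ under $Z_0$.

\begin{Def}
If $\PP$ is admissible and $\pi_h$ is $\sigma$-finite, the \emph{history \eM} of $\PP$ is $M_h(\PP)=(\CS_h,p_h,\delta_h,\pi_h)$.
\end{Def}

Both conditions hold when $\PP$ is a probability. If the alphabet is also finite, martingale convergence identifies the atoms of $\pi_h$ with the positive-probability classes of pasts in \cite{TC}.

\subsection{Examples}

\begin{Exa}Marked Random Walk\end{Exa}
The state performs a simple random walk on $\mathbb Z$. The machine emits each step, together with a coin toss that is biased at the origin and fair elsewhere. This is a null recurrent generator in which every finite word has infinite measure. Since $\Ex\log\tau<\infty$, Theorem \ref{thm:countable} shows that it is nevertheless a history machine.

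\begin{Exa}\label{ex:future}Future Machine\end{Exa}
The state is an infinite binary sequence, and the machine emits and deletes its first entry. Let $\pi$ be a nondegenerate Bernoulli product measure. This is an ergodic generator with uncountably many states, but the history machine of its output has one state.

\section{Equivalence}

We treat countable-state generators first, then general generators, and finally the converse direction. The proof of the converse does not use the results before it.

\subsection{Countable-State Generator \EMs\ are History \EMs}

\begin{The}\label{thm:countable}
Let $M$ be a recurrent countable-state generator \eM\ with output $\PP$, and let $\tau$ be the return time to a fixed state $o$.
\begin{enumerate}
\item[(a)] If $\PP$ is admissible, then $M$ is isomorphic to $M_h(\PP)$. In particular, this holds for every positive recurrent $M$.
\item[(b)] The output is admissible whenever
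\begin{equation}\label{eq:R}
\liminf_{T\to\infty}\frac{\log T}{T}\,\Ex_o\min(\tau,T)=0,
\end{equation}
and in particular whenever $\Ex_o\log\tau<\infty$.
\item[(c)] For every positive sequence $b_T=o(\log T)$, there is a recurrent countable-state generator over a countable alphabet that satisfies \eqref{eq:R} with $b_T$ in place of $\log T$, has an inadmissible output, and is isomorphic to no history machine.
\end{enumerate}
\end{The}

Part (b) rests on a quantitative synchronization theorem. For distinct states $s,s'$ define
\[
c_T=\ov(\pi_sQ_s^T,\pi_{s'}Q_{s'}^T),\qquad
A_T=\{S_t\in\{s,s'\}\text{ for some }0\le t\le T\},\qquad W_T=\mu(A_T).
\]
Thus $c_T$ is the least measure of error in deciding between $s$ and $s'$ from the last $T$ symbols. It is nonincreasing in $T$. The finite number $W_T$ is the wandering rate of infinite ergodic theory \cite{Aar}. It is at most $1$ when $\pi$ is a probability.

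\begin{The}\label{thm:sync}
In any countable-state unifilar machine, let $\eta=d(P_s^\ell,P_{s'}^\ell)$ for some $\ell\ge1$. If $u=\eta^2T/\ell\ge1$, then
\[
c_T\le W_T\,\frac{1+\log u}{u}.
\]
Conversely, for every $\eta\in(0,1/2]$ and $T$ with $u=\eta^2T\ge1$, there is an irreducible finite-state binary generator, with $\pi$ a probability, that has two states satisfying $d(p(s),p(s'))=\eta$ and
\[
c_T\ge\frac1{20000}\cdot\frac{1+\log u}{u}.
\]
\end{The}

Two lemmas are needed. The first holds for arbitrary state spaces.

\begin{Lem}\label{lem:criterion}
For a generator \eM\ $M$ with output $\PP$, the following are equivalent:
\begin{enumerate}
\item[(i)] $M$ is isomorphic to a history machine;
\item[(ii)] $S_0$ is $\mu$-a.e.\ a measurable function of $X_{<0}$;
\item[(iii)] $p(S_0)$ is $\mu$-a.e.\ a measurable function of $X_{<0}$.
\end{enumerate}
When they hold, $\PP$ is admissible and $s\mapsto P_s$ is an isomorphism onto $M_h(\PP)$.
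\end{Lem}

\begin{proof}
History machines satisfy (ii) by Theorem \ref{thm:converse}, and isomorphisms preserve $\mu$. So (i) implies (ii), and clearly (ii) implies (iii).

Assume (iii), so that $p(S_t)=g(X_{<t})$ a.e.\ for all $t$ and some kernel $g$. Given $S_0$ and $X_{<0}$, the future is then generated by iterating $g$. Its conditional law $P_{S_0}$ is therefore a function of $X_{<0}$. An injective Borel map between standard Borel spaces has a Borel inverse on its image, so (ii) follows.

Assume (ii). The output is admissible because $\pi$ is $\sigma$-finite, and the Markov property gives $Z_t=P_{S_t}$. Hence $s\mapsto P_s$ carries $\pi$ to $\pi_h$ and $p$ to $p_h$. Conditioning first on $X_{<0}$ and then on $X_0$ gives $Z_1=\delta_h(Z_0,X_0)$. This reads $P_{\delta(S_0,X_0)}=\delta_h(P_{S_0},X_0)$, so the map is an isomorphism.
\end{proof}

Now let $M$ be countable-state, and let $\GG_t$ be generated by $X_{<t}$ and the states up to time $t$. We consider two observers.
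\begin{enumerate}
\item[(I)] For admissible $\PP$, take $\nu=\mu$, $\FF_t=\sigma(X_{<t})$, and $B_t$ the whole space.
\item[(II)] For fixed $s,s',T$, take $\nu=\mu(\cdot\mid A_T)$, $\FF_t=\sigma(X_{0:t})$, and $B_t=A_t$.
\end{enumerate}
In both cases let $q_t$ be the $\nu$-conditional law of $X_t$ given $\FF_t$, and put
\[
\phi_t(r)=\nu(B_t\cap\{S_t=r\}\mid\FF_t),\qquad Y_t=-\log\phi_t(S_t),\qquad d_t=d(p(S_t),q_t).
\]
The variable $Y_t$ is nonnegative, and it is finite a.e.\ on $B_t$.

\begin{Lem}\label{lem:super}
Let $t\ge0$, with $t\le T$ in case (II). Then $\Ex_\nu[Y_{t+1}\mid\GG_t]\le Y_t-2d_t^2$ a.e.\ on $B_t$.
\end{Lem}

\begin{proof}
One probability measure on $\XX$ dominates the countably many laws $p(r)$, and hence also $q_t$. Write $p(r,x)$ and $q_t(x)$ for the densities. On $B_t$, the $\nu$-conditional law of $X_t$ given $\GG_t$ is $p(S_t)$. In case (II) this holds because $A_t\in\GG_t$ and $A_t\subseteq A_T$. By Bayes' formula,
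\[
\frac{\phi_t(r)\,p(r,X_t)}{q_t(X_t)}=\nu(B_t\cap\{S_t=r\}\mid\FF_{t+1})\le\phi_{t+1}(\delta(r,X_t)).
\]
The inequality uses $B_t\subseteq B_{t+1}$ and the $\FF_{t+1}$-measurability of $\delta(r,X_t)$. Taking $r=S_t$ gives
\[
Y_{t+1}\le Y_t-\log\frac{p(S_t,X_t)}{q_t(X_t)}\quad\text{on }B_t.
\]
The conditional mean of the logarithm is the relative entropy of $p(S_t)$ with respect to $q_t$. By Pinsker's inequality it is at least $2d_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sync}]
First let $\ell=1$, and use observer (II). Fix $\kappa\in(0,1]$. Let $\zeta$ be the first time $t\in[0,T]$ at which $S_t\in\{s,s'\}$ and $\phi_t(S_t)\ge\kappa$, with $\zeta=\infty$ if there is none. Then $\{\zeta\le t\}\subseteq A_t$, and $Y_\zeta\le\log(1/\kappa)$ when $\zeta$ is finite. Summing Lemma \ref{lem:super} from $\zeta$ to $T$ gives
\begin{equation}\label{eq:budget}
\sum_{t=0}^T\Ex_\nu\big[2d_t^2\,\mathbf 1\{\zeta\le t\}\big]\le\log(1/\kappa).
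\end{equation}
Put $m_t=\min(\phi_t(s),\phi_t(s'))$. If $m_t\ge\kappa$ and $S_t\in\{s,s'\}$, then $\zeta\le t$. So on $\{m_t\ge\kappa\}$,
\[
\Ex_\nu\big[2d_t^2\,\mathbf 1\{\zeta\le t\}\mid\FF_t\big]
\ge2m_t\big(d(p(s),q_t)^2+d(p(s'),q_t)^2\big)\ge\eta^2m_t,
\]
by the triangle inequality. The events $\{S_t=s\}$ and $\{S_t=s'\}$ lie in $A_T$, so stationarity gives $\Ex_\nu m_t=c_t/W_T\ge c_T/W_T$. Splitting according to whether $m_t\ge\kappa$ and using \eqref{eq:budget}, we obtain
\[
\frac{c_T}{W_T}\le\kappa+\frac{\log(1/\kappa)}{\eta^2(T+1)}.
\]

For general $\ell$, apply this inequality with horizon $\lfloor T/\ell\rfloor$ to the machine that emits $\ell$ symbols per step. The corresponding overlap is at least $c_T$, the corresponding wandering rate is at most $W_T$, and $\eta^2(\lfloor T/\ell\rfloor+1)\ge u$. Taking $\kappa=1/u$ proves the upper bound. The lower bound is proved in Appendix \ref{app:finite}.
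\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:countable}]
(a) Use observer (I), with versions of $\phi_t$ that commute with the shift. Fix a state $r$ and work under the probability $\mu(\cdot\mid S_0=r)$. Conditionally on $\GG_0$, Lemma \ref{lem:super} makes $(Y_t)_{t\ge0}$ a nonnegative supermartingale. It has a finite limit $Y_\infty$, and Fatou's lemma gives
\[
\Ex[Y_\infty\mid\GG_0]\le Y_0-2d_0^2.
\]
The excursions from $r$, with their symbols, form a two-sided i.i.d.\ sequence. So the values of $Y$ at successive visits to $r$ form a stationary sequence. Its increments are identically distributed and tend to zero, so they vanish. Hence $Y_\infty=Y_0$ and $d_0=0$. As $r$ was arbitrary, $p(S_0)=q_0$ a.e., and Lemma \ref{lem:criterion} applies.

(b) Let $w_T=\mu(S_t=o\text{ for some }0\le t<T)$. Decomposing by the last visit gives $w_T=\pi_o\Ex_o\min(\tau,T)$. Fix $s\ne s'$. There are $m$ and $\gamma>0$ such that each of $s,s'$ leads to $o$ within $m$ steps with probability at least $\gamma$. Thus
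\[
\gamma W_T\le w_{T+m+1}\le w_T+(m+1)\pi_o\le(m+2)w_T.
\]
Since $P_s\ne P_{s'}$, some $\ell$ gives $\eta>0$. Theorem \ref{thm:sync} yields $c_T=O(w_T(\log T)/T)$, so $\inf_Tc_T=0$ by \eqref{eq:R}. Hence $Q_s$ and $Q_{s'}$ are singular. Countably many pairwise singular measures are carried by disjoint sets. So the past determines $S_0$, and Lemma \ref{lem:criterion} gives admissibility.

For $T\ge3$ we have $(\log T)\min(\tau,T)/T\le1+\log\tau$. By dominated convergence, $\Ex_o\log\tau<\infty$ implies \eqref{eq:R}.

(c) The construction is given in Appendix \ref{app:null}.
\end{proof}

\begin{Cor}
Two positive recurrent countable-state generator \eMs\ with the same output are isomorphic.
\end{Cor}

\begin{proof}
Theorem \ref{thm:countable}(a) identifies each of them with $M_h(\PP)$.
\end{proof}

\begin{Rem}
Theorem \ref{thm:sync} does not use irreducibility. When $\pi$ is a probability, $W_T\le1$, so the argument for (b) proves equivalence for reducible countable-state generators too. Merging states with equal futures then shows that every countable-state unifilar machine with a finite alphabet and a stationary probability $\pi$ has entropy rate $\sum_s\pi_sH[p(s)]$. In \cite{TCinf} this formula is proved for exact machines, and the general case is left open.
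\end{Rem}

\subsection{Generator \EMs\ with Arbitrary State Spaces}

Example \ref{ex:future} shows that a further condition is needed when $\CS$ is uncountable. We call a sequence of measures or kernels $K_n$ on $\XX^n$ \emph{subexponential} if their total masses are at most $e^{n\varepsilon_n}$ for some numbers $\varepsilon_n\to0$.

\begin{The}\label{thm:general}
Let $M$ be a generator \eM\ for which $\mu$ is an ergodic probability. The following are equivalent:
\begin{enumerate}
\item[(a)] $M$ is isomorphic to the history machine of its output.
\item[(b)] There are subexponential kernels $K_n$ from pasts to $\XX^n$ such that
\[
\limsup_n\Ex\,\ov\big(P^n_{S_0},K_n(X_{<0})\big)>0.
\]
\end{enumerate}
The next condition implies them, and is equivalent to them if the alphabet is finite:
\begin{enumerate}
\item[(c)] There are subexponential measures $K_n$ such that $\limsup_n\int\ov(P_s^n,K_n)\,\pi(ds)>0$.
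\end{enumerate}
\end{The}

\begin{proof}
Let $q(v)$ be the conditional law of $X_0$ given $X_{<0}=v$. Iterating $q$ gives a version $Z^n(v)$ of the conditional law of $X_{0:n}$. If (a) holds, then $P_{S_0}^n=Z^n(X_{<0})$, which gives (b). Also, (c) is a special case of (b).

Suppose that (a) fails. Apply Lemma \ref{lem:criterion} and use a countable algebra generating the Borel sets of $\XX$. This gives a set $D$ for which $a(s,v)=p(s,D)-q(v,D)$ satisfies $\Ex\,a(S_0,X_{<0})^2=12\gamma>0$. Define
\[
f(s,v,x)=1+\tfrac12a(s,v)\big(\mathbf 1_D(x)-q(v,D)\big)\in[\tfrac12,\tfrac32].
\]
For every $s$ and $v$, this function has integral $1$ against $q(v)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\Ex\log f(S_0,X_{<0},X_0)\ge\Ex[a^2/2-a^2/4]=3\gamma.
\]
For $w\in\XX^n$, let $F_n(s,v,w)$ be the product of the $n$ values of $f$ along $w$, where at each step the state is updated by $\delta$ and the symbol is appended to the past. Then $F_n(s,v,\cdot)$ has integral $1$ against $Z^n(v)$. So the set
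\[
D_n=\{w:F_n(S_0,X_{<0},w)\ge e^{2\gamma n}\}
\]
has $Z^n(D_n)\le e^{-2\gamma n}$. The ergodic theorem gives $\mu(X_{0:n}\in D_n)\to1$.

Let $K_n$ be any subexponential kernels. Using jointly measurable densities with respect to $K_n+Z^n$, choose a set $C_n=C_n(X_{<0})$ such that $K_n\le e^{\gamma n}Z^n$ on $C_n$ and $K_n\ge e^{\gamma n}Z^n$ off $C_n$. Then $K_n(C_n\cap D_n)\le e^{-\gamma n}$. Because $C_n$ depends only on the past,
\[
\mu(X_{0:n}\notin C_n)=\Ex Z^n(C_n^c)\le e^{-\gamma n+o(n)}.
\]
Consequently
\[
\Ex\,\ov(P^n_{S_0},K_n)\le\mu(X_{0:n}\notin C_n\cap D_n)+e^{-\gamma n}\longrightarrow0,
\]
and (b) fails.

Finally, assume (a) with a finite alphabet, and let $h=H[X_0\mid X_{<0}]=H[X_0\mid S_0]$. The ergodic theorem gives $-n^{-1}\log P^n_{S_0}(X_{0:n})\to h$ a.s. The Shannon--McMillan--Breiman theorem gives the same limit for $-n^{-1}\log\PP(X_{0:n})$. So there are $\varepsilon_n\to0$ such that $P^n_{S_0}(X_{0:n})\le e^{n\varepsilon_n}\PP(X_{0:n})$ with probability tending to $1$. For $K_n(w)=e^{n\varepsilon_n}\PP(w)$, the integral in (c) is at least this probability.
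\end{proof}

\begin{Cor}
A generator as in Theorem \ref{thm:general} is a history machine if some set $A$ with $\pi(A)>0$ has either of these properties:
\begin{enumerate}
\item One probability measure is nonsingular with respect to every $P_s$, $s\in A$.
\item The laws $P_s^n$, $s\in A$, are covered by $e^{o(n)}$ total variation balls of radius $1/2$.
\end{enumerate}
\end{Cor}

\begin{proof}
In (c), take $K_n$ to be the $n$-symbol marginal of that measure, or the sum of the centers of the balls.
\end{proof}

\begin{Rem}
Mass $e^{o(n)}$ cannot be relaxed to $e^{\varepsilon n}$ for any $\varepsilon>0$. In Example \ref{ex:future}, choose a Bernoulli measure of entropy less than $\varepsilon$, and let $K_n$ be counting measure on its typical words.
\end{Rem}

\subsection{History \EMs\ are Generator \EMs}

\begin{The}[cf.\ \cite{Knight,LohrT}]\label{thm:converse}
Every history machine $M_h(\PP)$ is a generator \eM\ with output $\PP$, and its state is a function of its past output. If $\PP$ is conservative and ergodic and $\pi_h$ is purely atomic, then the machine is recurrent on its set of atoms.
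\end{The}

\begin{proof}
Successive conditioning gives $Z_{t+1}=\delta_h(Z_t,X_t)$ a.e. The past $X_{<t}$ determines every $Z_v$ with $v\le t$, and given this past, $X_t$ has law $p_h(Z_t)$. So the stationary sequence $(Z_t,X_t)$ realizes the path measure of $M_h(\PP)$. This proves the invariance of $\pi_h$ and the assertions about the output and the state.

The conditional law of the future given the past is both $Z_0$ and $P_{Z_0}$. Hence $P_z=z$ for $\pi_h$-a.e.\ $z$, and the states are distinct. In the conservative ergodic case, almost every path visits each atom infinitely often, which gives irreducibility and recurrence.
\end{proof}

\section{Conclusion}

For countable-state machines with a stationary probability, the history and generator definitions coincide, with no condition on entropy or on the size of the alphabet. Exponential synchronization is replaced by a uniform bound of order $(\log T)/T$. Its logarithm is necessary for finite machines, and the same logarithm marks the limit of equivalence for null recurrent ones. Condition \eqref{eq:R} is optimal in order, but we do not claim that it is necessary for an individual machine. On general state spaces, an ergodic generator fails to be a history machine exactly when its futures escape every subexponential family of predictions from the past.

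\appendix

\section{Sharpness of the Synchronization Bound}\label{app:finite}

Both appendices use \emph{marks}. Given the path of a register, the marks are independent bits. Each equals $1$ with probability $1/2+\eta$ if the register is zero, and with probability $1/2$ otherwise. Marks never affect transitions.

Mix these laws over a finite measure $\Lambda$ on paths. On a finite set of times, the density of the mixture with respect to fair bits has second moment
\begin{equation}\label{eq:second}
\iint(1+4\eta^2)^{I(y,y')}\,\Lambda(dy)\Lambda(dy'),
\end{equation}
where $I(y,y')$ counts the times in that set at which both paths are zero. Indeed, each zero contributes an independent factor $1\pm2\eta$, of mean $1$ and second moment $1+4\eta^2$.

Fix $\eta\in(0,1/2]$ and $n\ge7$. Let $V=\mathbb F_2^n$, with standard basis $e_1,\dots,e_n$, and put
\[
L(y_1,\dots,y_n)=(y_2,\dots,y_n,0),\qquad a=4\eta^22^{-n},\qquad\theta=34a<1/2.
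\]
A state consists of a phase modulo $n+2$ and a register $y\in V$. In each round of $n+2$ steps, beginning at phase $0$, the machine does the following.
\begin{enumerate}
\item It emits a mark.
\item It emits a \emph{flag}, equal to $1$ with probability $\theta$. If the flag is $1$, it replaces $y$ by $Ly$.
\item It emits $n$ fair bits, adding the $j$th to the $j$th coordinate of $y$.
\end{enumerate}
Let $s$ and $s'$ be the phase-$0$ states with registers $0$ and $e_1$. Then $d(p(s),p(s'))=\eta$. The registers at the starts of rounds are i.i.d.\ uniform and independent of the flags, so $\pi_s=\pi_{s'}=2^{-n}/(n+2)$.

\begin{Cla}
This machine is an irreducible generator \eM.
\end{Cla}

\begin{proof}
The fair bits can steer the register to any value, which gives irreducibility. States of different phases are distinguished by the times at which a $1$ has probability less than $1/2$.

For equal phases and registers $y\ne y'$, choose a word with marks $1$ and flags $0$ that takes the first state to $s$. It has positive probability from both states, and it takes the second to phase $0$ with register $y+y'\ne0$. The next marks then have different laws.
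\end{proof}

\begin{Cla}\label{cl:overlap}
If $R\le n/(4\theta)$, the laws of the last $R$ rounds given $s$ and given $s'$ have overlap at least $1/2$.
\end{Cla}

\begin{proof}
Measure time in rounds. Let $\omega$ list the flags and fair bits of the last $R$ rounds, and let $P(\omega)$ be its unconditional probability. Let $K_j$ count the flags equal to $1$ in the last $j$ rounds, and put $K=K_R$. Markov's inequality gives $P(K\ge n)\le1/4$. The same bound holds given the final register, which is independent of the flags.

The word $\omega$ acts on $V$ by an affine map with linear part $L^K$. Given final register $y$, its probability is $P(\omega)$ times the number of preimages of $y$. If $K<n$, then $e_1\in L^KV$, so this probability is the same for $y=0$ and $y=e_1$.

Fix either final register. Given $\omega$, let $\chi(\omega)$ be the $\chi^2$-divergence of the law of the marks from fair bits. To estimate it by \eqref{eq:second}, draw two conditionally independent register paths given $\omega$. Given the flags, their initial difference is uniform on $\ker L^K$ and independent of the first path. If $K<n$, their difference at time $-j$ is therefore uniform on the span of $e_1,\dots,e_{K_j}$.

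Paths that meet stay together. So among the negative times, the two paths agree exactly at $-J,\dots,-1$ for some $J\ge0$. When $K<n$ and $j\le R$, we have $P(J\ge j\mid\text{flags})=2^{-K_j}$. Given $J$ and the flags, the number of common zeros is binomial with parameters $J$ and $2^{-n}$. Hence
\[
\Ex[\chi\,\mathbf 1\{K<n\}]=\Ex\big[((1+a)^J-1)\mathbf 1\{K<n\}\big]
\le\sum_{j\ge1}a(1+a)^{j-1}(1-\theta/2)^j\le\frac a{\theta/2-a}=\frac1{16}.
\]
Total variation is at most $\frac12\sqrt\chi$. So for either final register, the distance of the marks from fair bits has integral at most $1/8$ over $\{K<n\}$. The overlap is thus at least $3/4-1/8-1/8$.
\end{proof}

To finish the proof of Theorem \ref{thm:sync}, put $u_n=n(n+2)2^n/1088$. We have $\lfloor n/(4\theta)\rfloor\ge n/(8\theta)$. So whenever $u=\eta^2T\le u_n$, the last $T$ symbols lie within the last $\lfloor n/(4\theta)\rfloor$ rounds, and Claim \ref{cl:overlap} gives
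\[
c_T\ge\frac{2^{-n}}{2(n+2)}=\frac n{2176\,u_n}.
\]
Given $u\ge1$, take the least $n\ge7$ with $u\le u_n$. Since $u_7<8$ and $u_{n+1}<3u_n$, we have $u_n\le8u$. Also $1+\log u\le1+\log u_n\le n$. Therefore $c_T\ge(1+\log u)/(17408\,u)$. \qed

\section{A Recurrent Generator that is Not a History Machine}\label{app:null}

We prove Theorem \ref{thm:countable}(c) by nesting registers of increasing length. We may assume $b_T\ge1$. Put $\varepsilon_k=2^{-k-3}$, $n_0=1$ and $\beta_1=1$. For $k=1,2,\dots$ we choose an integer $m_k\ge2$ and set
\[
n_k=m_kn_{k-1},\qquad\theta_k=\frac{2^{n_{k-1}-n_k}}{\varepsilon_k},\qquad
\beta_{k+1}=\frac{\theta_k}{\varepsilon_km_k},\qquad T_k=\Big\lfloor\frac1{2\beta_{k+1}}\Big\rfloor.
\]
Let $m_k\to\infty$ with the earlier choices fixed. Then $\theta_k$ and $\beta_{k+1}$ tend to zero, $T_k2^{-n_k}$ is asymptotic to a positive multiple of $m_k$, and $\log T_k=O(m_k)$. Since $b_T=o(\log T)$, we can choose $m_k$ so that
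\begin{equation}\label{eq:choice}
\theta_k<1,\qquad\beta_{k+1}\le\varepsilon_k\beta_k,\qquad T_k2^{-n_k}\ge k\,b_{T_k}.
\end{equation}

The state space $V$ is the group of finitely supported sequences over $\mathbb F_2$. Let $V_k$ be the subgroup supported on the first $n_k$ coordinates, so that $V_0=\{0,e_1\}$. Let $L_k$ delete the first $n_{k-1}$ coordinates and shift the others down.

Each output symbol consists of a \emph{driver} $\Omega_t=(k,f,z)$ and a mark. The bias $\eta\in(0,1/2)$ of the marks is fixed below. The driver is independent of the current state and mark. Its \emph{level} is at least $k$ with probability $\beta_k$. Given level $k$, its flag $f\in\{0,1\}$ is $1$ with probability $\theta_k$, and $z$ is independently uniform on $V_k$. We call the driver \emph{flagged} if $f=1$. The transition is
\[
y\longmapsto\begin{cases}L_k^fy+z,&y\in V_k,\\y,&y\notin V_k.\end{cases}
\]
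Given $(k,f)$, a step resamples the state uniformly on $V_k$ if it lies there, and otherwise fixes it. This kernel is symmetric, so we take $\pi$ to be counting measure. Write $\mu_y=\mu(\cdot\mid S_0=y)$, and let $o=0$.

\begin{Cla}
The machine is a recurrent generator, and $\liminf_T(b_T/T)\,\Ex_o\min(\tau,T)=0$.
\end{Cla}

\begin{proof}
Every level has positive probability, so the chain is irreducible. If $y\ne y'$ lie in $V_k$, the driver $(k,0,y)$ sends $y$ to zero and $y'$ elsewhere. The next mark distinguishes them.

Start at $0$. Given the levels of the first $t\ge1$ drivers, $S_t$ is uniform on $V_K$, where $K$ is their maximum. For $t<T_k$ we have $K\le k$ with probability at least $1/2$. So by \eqref{eq:choice}, the sum $G_T=\sum_{0\le t<T}\mu_0(S_t=0)$ satisfies $G_{T_k}\ge kb_{T_k}/2$. It diverges, which proves recurrence.

Decomposing by the last zero gives $\sum_{t+j=n}\mu_0(S_t=0)\mu_0(\tau>j)=1$ for each $n\ge0$. Summing over $n<2T$ gives $G_T\,\Ex_o\min(\tau,T)\le2T$. At $T=T_k$, the quantity in the claim is therefore at most $4/k$.
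\end{proof}

\begin{Cla}\label{cl:drivers}
The laws of $\Omega_{<0}$ under $\mu_0$ and $\mu_{e_1}$ have overlap at least $5/8$.
\end{Cla}

\begin{proof}
Fix $T$. For $-T\le t\le0$, let $N_t(y)$ be the number of states carried to $y$ by $\Omega_{-T:t}$. These counts are finite, and $N_{-T}\equiv1$. Under $\mu_y$, a driver word $\Omega_{-T:0}$ has its i.i.d.\ probability multiplied by $N_0(y)$. The overlap on infinite pasts is the infimum of the overlaps on finite words. So it suffices to show that
\[
\mu_0\big(N_0(0)=N_0(e_1)\big)\ge5/8.
\]

Under $\mu_0$, the past levels and flags have their i.i.d.\ law. Given them, the states evolve backward by the same symmetric kernels. Let $t_k$ be the last negative time with level at least $k$. Then $t_1=-1$, $t_k\to-\infty$ a.s., and $S_t\in V_k$ for $t_{k+1}<t\le0$. For each $k\ge1$ we exclude three events.
\begin{enumerate}
\item[(i)] The level at $t_k$ exceeds $k$. This has probability $\beta_{k+1}/\beta_k\le\varepsilon_k$.
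\item[(ii)] At least $m_k$ flagged drivers of level $k$ occur in $(t_{k+1},0)$. Their expected number is at most $\theta_k/\beta_{k+1}=\varepsilon_km_k$, so this has probability at most $\varepsilon_k$.
\item[(iii)] $S_t\in V_{k-1}$ at some level-$k$ time $t\in(t_{k+1},0)$ for which $[t,0)$ contains no flagged driver of level $k$. The expected number of such times is at most $1/\theta_k$. At each of them $S_t$ is uniform on $V_k$, given the levels and flags. So this has probability at most $2^{n_{k-1}-n_k}/\theta_k=\varepsilon_k$.
\end{enumerate}
The excluded events have total probability at most $3\sum_k\varepsilon_k=3/8$. Assume that none occurs, and put $a_k=\max(t_k+1,-T)$. We show by downward induction that
\begin{equation}\label{eq:flat}
N_{a_k}\text{ is constant on }V_{k-1}.
\end{equation}
The case $k=1$ is the required equality. The assertion is trivial when $a_k=-T$, which covers all large $k$.

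Suppose \eqref{eq:flat} holds for $k+1$, and $a_k>-T$. By (i), $a_{k+1}\le t_k<a_k$. The drivers in $[a_{k+1},a_k)$ have level at most $k$, so they move no state into or out of $V_k$. Call the cosets of $V_{k-1}$ in $V_k$ \emph{blocks}. The counts on $V_k$ change in three ways:
\begin{itemize}
\item a driver of lower level redistributes them within the single block $V_{k-1}$;
\item an unflagged driver of level $k$ translates them;
\item a flagged driver of level $k$ collapses each block to a point, so the result depends only on the block totals.
\end{itemize}
The counts on $V_k$ are constant at time $a_{k+1}$. By induction on $j$, immediately after the $j$th flagged driver of level $k$ they are a multiple of the indicator of a coset of $L_k^jV_k$. By (ii), $j\le m_k-1$, so this subgroup contains $V_{k-1}$.

Let $a$ be the time immediately after the last flagged level-$k$ driver in $[a_{k+1},a_k)$, or $a=a_{k+1}$ if there is none. We have shown that $N_a$ is constant on every block.

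For $a\le t<a_k$ we have $S_t\notin V_{k-1}$. Otherwise the state would stay in $V_{k-1}$ until the first level-$k$ time $t'\in[t,t_k]$, and (iii) would occur. So throughout $[a,a_k)$, the block containing the true state is only translated, and the counts on it remain constant. At time $a_k=t_k+1$ this block is $V_{k-1}$. This proves \eqref{eq:flat}.
\end{proof}

It remains to show that the marks do not separate the two states. For $y\in\{0,e_1\}$, let $\Lambda_{y,\omega}$ be the conditional law of $(S_t)_{t<0}$ under $\mu_y$ given $\Omega_{<0}=\omega$. These laws do not depend on $\eta$.

\begin{Cla}\label{cl:spread}
There is $\gamma>0$ such that, $\mu_y$-a.s., the following holds for some finite random $C$ and all $j\ge1$. The paths that agree with the realized path from its $j$th most recent zero onward have $\Lambda_{y,\omega}$-measure at most $Ce^{-\gamma j}$.
\end{Cla}

\begin{proof}
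Let $\rho_t$ be the conditional probability of the realized value of $S_{t-1}$, given $S_t$ and $\Omega_{<t}$. Given these data, later states and drivers are independent of earlier states. So $\Lambda_{y,\omega}$ assigns mass $\rho_0\rho_{-1}\cdots\rho_{1-n}$ to the realized segment $S_{-n:0}$.

The driver $(1,1,0)$ has positive probability and sends both $0$ and $e_1$ to $0$. By Claim \ref{cl:drivers}, $S_{-1}$ is therefore not a function of $\Omega_{<0}$ under $\mu_0$. Hence
\[
2\gamma:=\int\min(1,-\log\rho_0)\,d\mu_0>0.
\]
The excursions from $0$ are i.i.d.\ under $\mu_0$, so the shift to the previous zero is measure preserving and ergodic. By the ergodic theorem, the product of $\rho_t$ over the $j$ most recent zeros $t$ is at most $e^{-\gamma j}$ for all large $j$. The remaining factors are at most $1$, and omitting the factor at the earliest of these zeros only changes $C$. This proves the claim for $y=0$.

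The reversed state chain is recurrent, by symmetry. Under $\mu_{e_1}$, the past seen from the most recent zero has the same law as the past under $\mu_0$. So the same $\gamma$ works for $y=e_1$.
\end{proof}

Now fix $\eta\in(0,1/2)$ with $1+4\eta^2<e^\gamma$.

\begin{Cla}\label{cl:marks}
For $y\in\{0,e_1\}$ and $\mu_y$-almost every $\omega$, the conditional law of the past marks is equivalent to the law of i.i.d.\ fair bits.
\end{Cla}

\begin{proof}
Restrict $\Lambda_{y,\omega}$ to the paths that satisfy Claim \ref{cl:spread} with a fixed constant $C$. Two paths with the same drivers agree after any common zero. So if they have at least $j$ common zeros, they agree from the $j$th most recent zero of the first path onward. On every finite set of times, \eqref{eq:second} is thus at most
\[
1+C\sum_{j\ge1}(1+4\eta^2)^je^{-\gamma j}<\infty.
\]
The densities of the restricted mixture form an $L^2$-bounded martingale, so that mixture is absolutely continuous with respect to fair bits. Letting $C\to\infty$ gives the same for the full mixture.

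Flipping one mark changes each component of the mixture by a factor bounded away from $0$ and $\infty$, uniformly in the path. So the set on which the density is positive is invariant under finite flips, up to null sets. By Kolmogorov's zero--one law it has full measure.
\end{proof}

By Claim \ref{cl:marks}, each of $Q_0$ and $Q_{e_1}$ is equivalent to the product of its driver law with fair bits. By Claim \ref{cl:drivers}, they are not singular. The past therefore does not determine the state. Lemma \ref{lem:criterion} shows that the machine is isomorphic to no history machine, and Theorem \ref{thm:countable}(a) shows that its output is inadmissible. This proves Theorem \ref{thm:countable}(c). \qed

\end{document}
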